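# A Short Convergence Proof for a Monotone Hybrid Algorithm for Maximal Monotone Operators and Generalized Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given of Aibinu's strong convergence theorem for a monotone hybrid algorithm, which seeks a zero of a maximal monotone operator that is also fixed by a closed generalized nonexpansive mapping. Provided such a point exists, one inequality shows both that the algorithm is well defined and that its limit is a solution. The proof works in any uniformly convex and smooth Banach space, under weaker conditions on the coefficients. The retractions are taken to satisfy the projection inequality that the original paper states for them, so they are generalized projections. An example shows that the theorem is false if they are only required to be sunny and generalized nonexpansive.

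*Keywords:* Monotone hybrid algorithm, Maximal monotone, Generalized nonexpansive, Generalized projection, Bregman distance.

*2010 MSC:* 47H05, 47H09, 47H10, 47J25.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a smooth real Banach space $E$ with duality mapping $J$, and put
$$\varphi(y,w)=\|y\|^2-2\langle y,Jw\rangle+\|w\|^2 .$$
Following [1], a mapping $T:K\to E$ is called *generalized nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\varphi(p,Ty)\le\varphi(p,y)\qquad(p\in F(T),\ y\in K).$$
Such mappings are also known as hemirelatively nonexpansive or quasi-$\varphi$-nonexpansive. The mapping $T$ is *closed* if $y_n\to y$ and $Ty_n\to y'$ imply $Ty=y'$.

Nakajo and Takahashi [2] made Mann's iteration strongly convergent in Hilbert spaces by projecting the initial point onto sets that contain all the fixed points. These sets are nested in the monotone hybrid method [3, 4] and in the shrinking projection method [5]. Klin-eam and Suantai [6] applied the monotone hybrid method to a maximal monotone operator together with a hemirelatively nonexpansive mapping. Their result is the closest predecessor of the one considered here.

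For a maximal monotone operator $A\subset E\times E^*$ with resolvents $J_r$, Aibinu [1] studied the algorithm
$$
\begin{cases}
x_1=x\in K,\quad K_0=Q_0=K,\\
u_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JT_nR_K(J_{r_n}x_n)\big),\\
K_n=\{y\in K_{n-1}\cap Q_{n-1}:\varphi(y,u_n)\le\varphi(y,x_n)\},\\
Q_n=\{y\in K_{n-1}\cap Q_{n-1}:\langle x_n-y,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=R_{K_n\cap Q_n}x,
\end{cases}\tag{1.1}
$$
where $T_ny=J^{-1}(\alpha_nJy+(1-\alpha_n)JTy)$. Theorem 3.2 of [1] asserts that $x_n\to R_Fx$, where $F=F(T)\cap A^{-1}(0)$. It assumes that $E$ is uniformly convex and uniformly smooth, $T$ is closed and generalized nonexpansive, $F\ne\emptyset$, $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, and
$$r_n\ge a>0,\qquad \liminf_{n\to\infty}\alpha_n(1-\alpha_n)>0,\qquad\liminf_{n\to\infty}(1-\beta_n)>0.\tag{1.2}$$

The meaning of $R_C$ needs care. In [1] it is called a sunny (generalized) nonexpansive retraction onto $C$, and the inequality
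$$\varphi(y,R_Cw)+\varphi(R_Cw,w)\le\varphi(y,w)\qquad(y\in C)\tag{1.3}$$
is stated for it in Lemma 2.6(ii) and used in the proof. This inequality characterizes Alber's generalized projection [7]. The descriptions agree in Hilbert spaces, but not in general. We take (1.3) as the definition of $R_C$ and do not require it to be sunny. Example 3.5 shows that the theorem is false for sunny retractions without (1.3), even when all of them exist.

Convergence of $\{x_n\}$ follows from a short Cauchy argument [3, 4], which we retain. The main work is to show that the limit lies in $F$. In [1] this is done by repeatedly transferring norm estimates between $E$ and $E^*$, and then passing from $T_n$ to $T$ by a convexity inequality with a gauge function.

Proofs for related algorithms also use more than smoothness of the norm. The short argument of Kimura and Takahashi [8] is based on Mosco convergence. It does not need uniform convexity, but it assumes a Fréchet differentiable norm, which makes $J$ norm continuous. Aoyama, Kimura and Kohsaka [9, Theorem 5.5] and Uba [10, Theorem 3.2] estimate averages in $E^*$ through the uniform convexity of $E^*$.

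The aim of this paper is to remove these dual estimates. We evaluate the average that defines $u_n$ exactly, by an identity known as the centroid or bias–variance identity for Bregman distances [11, 12]. This yields a single inequality, Lemma 3.1, which controls the resolvent, the retraction and $T$ at once. The argument needs no gauge function, no norm continuity of $J$ or $J^{-1}$, no convergence theorem for sets and no study of the family $\{T_n\}$.

## 2. Preliminaries

From now on, $E$ is a real, uniformly convex and smooth Banach space. We use the following textbook facts [13]. The space $E$ is reflexive and $\|\cdot\|^2$ is strictly convex. The duality mapping, determined by $\langle y,Jy\rangle=\|y\|^2=\|Jy\|^2$, is a norm-to-weak\* continuous bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In particular,
$$y_n\to y,\quad w_n\to w\quad\Longrightarrow\quad\langle y_n,Jw_n\rangle\to\langle y,Jw\rangle,\tag{2.1}$$
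so $\varphi$ is continuous on $E\times E$. The definition of $\varphi$ gives $\varphi(y,w)\ge(\|y\|-\|w\|)^2$ and
$$\varphi(y,w)=\varphi(y,v)+\varphi(v,w)+2\langle v-y,Jw-Jv\rangle.\tag{2.2}$$

**Definition 2.1. Resolvent:** A set $A\subset E\times E^*$ is *monotone* if $\langle y-w,y^*-w^*\rangle\ge0$ for all $(y,y^*),(w,w^*)\in A$. It is *maximal monotone* if, in addition, no larger set is monotone. In that case, by Rockafellar's theorem [14], for each $y\in E$ and $r>0$ there is exactly one $w\in E$ with
$$\big(w,\ r^{-1}(Jy-Jw)\big)\in A.$$
This point is denoted by $J_ry$.

**Definition 2.2. Retraction:** For $C\subset E$ and $w\in E$, we write $v=R_Cw$ if $v\in C$ and $\varphi(y,v)+\varphi(v,w)\le\varphi(y,w)$ for all $y\in C$. By (2.2), this inequality is equivalent to
$$\langle v-y,Jw-Jv\rangle\ge0\qquad(y\in C).\tag{2.3}$$

There is at most one such point. Indeed, adding the inequalities for two of them gives $\varphi(v,v')=0$, so $v=v'$ by Lemma 2.3 below. The point exists when $C$ is nonempty, closed and convex. In that case the continuous, convex and coercive function $\varphi(\cdot,w)$ attains its minimum on $C$, and (2.3) is the first-order condition at a minimizer.

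The next two lemmas are known, from [15] and [11, 12] respectively. Their proofs are included.

**Lemma 2.3.** *If $\varphi(y_n,w_n)\to0$ and one of the sequences $\{y_n\}$, $\{w_n\}$ is bounded, then $y_n-w_n\to0$.*

*Proof.* Since $\|y_n\|-\|w_n\|\to0$, both sequences are bounded. If the conclusion fails, pass to a subsequence on which $\|y_n-w_n\|\ge\varepsilon>0$ and both $\|y_n\|$ and $\|w_n\|$ tend to some $c$. Then $c>0$, and $\varphi(y_n,w_n)\to0$ gives
$$\|y_n+w_n\|\,\|w_n\|\ge\langle y_n+w_n,Jw_n\rangle\to2c^2 .$$
Hence $\|y_n+w_n\|\to2c$, contrary to uniform convexity. □

**Lemma 2.4.** *If $Ju=\sum_i\lambda_iJy_i$ is a finite convex combination, then for every $p\in E$,*
$$\varphi(p,u)+\sum_i\lambda_i\varphi(u,y_i)=\sum_i\lambda_i\varphi(p,y_i).$$

*Proof.* Apply (2.2) with $(y,v,w)=(p,u,y_i)$ and average. The last terms cancel because $\sum_i\lambda_i(Jy_i-Ju)=0$. □

## 3. Main Results

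In (1.1), write
$$w_n=J_{r_n}x_n,\qquad v_n=R_Kw_n,\qquad\gamma_n=(1-\alpha_n)(1-\beta_n).$$
For $\alpha_n,\beta_n\in[0,1]$, the definition of $u_n$ becomes the convex combination
$$Ju_n=\beta_nJx_n+(1-\beta_n)\alpha_nJv_n+\gamma_nJTv_n.\tag{3.1}$$

**Lemma 3.1.** *Let $A$ be maximal monotone, $T:K\to E$ generalized nonexpansive, $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. Whenever $x_n$ is defined, every $p\in F(T)\cap A^{-1}(0)$ satisfies*
$$\gamma_n\big[\varphi(w_n,x_n)+\varphi(v_n,w_n)+\varphi(u_n,Tv_n)\big]\le\varphi(p,x_n)-\varphi(p,u_n).\tag{3.2}$$

*Proof.* Monotonicity gives $\langle w_n-p,Jx_n-Jw_n\rangle\ge0$, so $\varphi(p,w_n)\le\varphi(p,x_n)-\varphi(w_n,x_n)$ by (2.2). Put $d_n=\varphi(w_n,x_n)+\varphi(v_n,w_n)$. Since $p\in K$, the hypothesis on $T$ and (1.3) give
$$\varphi(p,Tv_n)\le\varphi(p,v_n)\le\varphi(p,x_n)-d_n .$$
Apply Lemma 2.4 to (3.1) and discard two nonnegative terms:
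$$
\begin{aligned}
\varphi(p,u_n)+\gamma_n\varphi(u_n,Tv_n)&\le\beta_n\varphi(p,x_n)+(1-\beta_n)\alpha_n\varphi(p,v_n)+\gamma_n\varphi(p,Tv_n)\\
&\le\varphi(p,x_n)-(1-\beta_n)d_n .
\end{aligned}
$$
As $\gamma_n\le1-\beta_n$, this proves (3.2). □

**Theorem 3.2.** *Let $K$ be a nonempty closed convex subset of a uniformly convex and smooth Banach space $E$. Suppose that $A\subset E\times E^*$ is maximal monotone, $T:K\to E$ is closed and generalized nonexpansive, and $F=F(T)\cap A^{-1}(0)\neq\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n\ge a>0$, with*
$$\limsup_{n\to\infty}(1-\alpha_n)(1-\beta_n)>0.\tag{3.3}$$
*Then, for every $x\in K$, the sequence (1.1), with the retractions of Definition 2.2, is well defined and converges strongly to $R_Fx$.*

*Proof.* Put $C_n=K_n\cap Q_n$ and fix $p\in F$.

**Step 1:** *The sequence is well defined.* Suppose that $C_{n-1}$ is closed and convex, $F\subset C_{n-1}$, and $x_n=R_{C_{n-1}}x$. This holds for $n=1$. By (2.3), $Q_n=C_{n-1}$, so $C_n=K_n$. The function $\varphi(\cdot,x_n)-\varphi(\cdot,u_n)$ is continuous and affine, and by (3.2) it is nonnegative on $F$. Hence $C_n$ is closed and convex and contains $F$, so $x_{n+1}$ exists. This completes the induction, and (1.3) gives
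$$\varphi(y,x_n)+\varphi(x_n,x)\le\varphi(y,x)\qquad(y\in C_{n-1}).\tag{3.4}$$

**Step 2:** *The sequences $\{x_n\}$ and $\{u_n\}$ have a common limit.* Taking $y=p$ in (3.4) shows that $\{\varphi(x_n,x)\}$, and hence $\{x_n\}$, is bounded. Taking $y=x_m$ with $m\ge n$ gives
$$0\le\varphi(x_m,x_n)\le\varphi(x_m,x)-\varphi(x_n,x).$$
Thus $\{\varphi(x_n,x)\}$ is nondecreasing and convergent, and Lemma 2.3 gives $x_{m_n}-x_n\to0$ for every choice of $m_n\ge n$. So $\{x_n\}$ is Cauchy, with a limit $z\in K$. Since $x_{n+1}\in K_n$, we have $\varphi(x_{n+1},u_n)\le\varphi(x_{n+1},x_n)\to0$. Therefore $u_n\to z$ as well.

**Step 3:** *The limit is $R_Fx$.* By continuity of $\varphi$, the right side of (3.2) tends to $0$. Use (3.3) to pass to a subsequence on which $\gamma_n$ is bounded away from $0$. Along it, all three terms in the bracket tend to $0$, and Lemma 2.3 gives in turn
$$w_n\to z,\qquad v_n\to z,\qquad Tv_n\to z .$$
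As $T$ is closed, $Tz=z$. For $(q,q^*)\in A$, monotonicity, (2.1) and $r_n\ge a$ give
$$\langle q-w_n,q^*\rangle\ge r_n^{-1}\langle q-w_n,Jx_n-Jw_n\rangle\to0 .$$
So $\langle q-z,q^*\rangle\ge0$, and maximality yields $(z,0)\in A$. Thus $z\in F$. Finally, letting $n\to\infty$ in (3.4) gives $\varphi(y,z)+\varphi(z,x)\le\varphi(y,x)$ for all $y\in F$. This says that $z=R_Fx$. □

Since (1.2) implies (3.3), Theorem 3.2 contains [1, Theorem 3.2] with $R_C$ as in (1.3). It also allows $\alpha_n=0$, a choice which is used in [1, Corollary 3.3] but excluded by (1.2).

**Corollary 3.3.** *Let $E,K,A,T,\{r_n\}$ and the retractions be as in Theorem 3.2, and let $\beta_n\in[0,1]$ satisfy $\liminf_{n}\beta_n<1$. Then (1.1), with $T$ in place of $T_n$, converges strongly to $R_Fx$.*

*Proof.* Take $\alpha_n=0$ for all $n$. □

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, suppose that $E$ is a Hilbert space. Then (1.1), with $J=I$ and with metric projections as the retractions, converges strongly to the point of $F$ nearest to $x$.*

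*Proof.* When $J=I$, (2.3) characterizes the metric projection. □

The rest of this section justifies the convention (1.3) and plays no part in the proof above. A retraction $S$ of $E$ onto $C$ is *sunny* if $S(Sy+\lambda(y-Sy))=Sy$ for all $y\in E$ and $\lambda\ge0$. It is generalized nonexpansive in the sense of [1], or of Ibaraki and Takahashi [16], if respectively
$$\varphi(p,Sy)\le\varphi(p,y)\qquad\text{or}\qquad\varphi(Sy,p)\le\varphi(y,p)\tag{3.5}$$
for all $p\in C$ and $y\in E$.

**Example 3.5.** *There are data satisfying the hypotheses of [1, Theorem 3.2] with the following properties. Sunny retractions $S_C$ satisfying both inequalities (3.5) exist for $C=K$, for $C=F$ and for every set $C=K_n\cap Q_n$ produced by (1.1) with $S$ in place of $R$. Nevertheless, the resulting sequence does not converge to $S_Fx$.*

*Proof.* **The space.** Write $y=(s,t)\in\mathbb R^2$, and let $|\cdot|$, $\operatorname{dist}$ and $P_C$ denote the Euclidean norm, distance and projection. Put $U=\{|t|>|s|/10\}$. Choose a function $h\ge0$ that is homogeneous of degree two, smooth off the origin, even in each variable and zero on $U$, with $h(1,0)=1$. Its second derivatives are bounded. Hence, for small $\varepsilon>0$,
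$$\|y\|^2=|y|^2+\varepsilon h(y)$$
defines a uniformly convex and uniformly smooth norm. We have $Jy=y$ on $U$, and $|Jy-y|\le M\varepsilon|y|$ everywhere, with $M$ independent of $\varepsilon$. Let
$$x=(1,0),\qquad K=\{\|y\|\le3\},\qquad D=K\cap\{t\ge1\}=\{|y|\le3,\ t\ge1\}\subset U .$$
Then $Jx=(1+\varepsilon,0)$.

**The retractions.** The radial retraction onto $K$ is sunny. It satisfies both inequalities (3.5), because $\varphi(p,\lambda y)$ and $\varphi(\lambda y,p)$ are nondecreasing in $\lambda\ge1$ when $\|p\|\le\|y\|$.

Now let $C\subset D$ be nonempty, closed and convex. For $p\in C$ and $y\in\mathbb R^2$,
$$\varphi(p,P_Cy)=\varphi(P_Cy,p)=|p-P_Cy|^2\le|p-y|^2-\operatorname{dist}(y,D)^2,$$
$$\varphi(y,p)\ge|p-y|^2,\qquad\varphi(p,y)\ge|p-y|^2-6|Jy-y| .$$
Since $D$ is a compact subset of the open set $U$, there is $c>0$, independent of $\varepsilon$, such that $\operatorname{dist}(y,D)^2\ge c|y|$ off $U$. Fix $\varepsilon<1/2$ small enough that also $6M\varepsilon\le c$. Then the sunny retraction $P_C$ satisfies both inequalities (3.5).

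No other sunny retraction $S$ onto $C$ satisfies either inequality. Indeed, put $z=Sy$ and apply the inequality at $z+\lambda(y-z)$, which lies in $U$ for small $\lambda>0$. This gives $|p-z|\le|p-z-\lambda(y-z)|$, so $(p-z)\cdot(y-z)\le0$ for all $p\in C$. Hence $z=P_Cy$.

**The mapping.** Let $F=\{2\}\times[1+\varepsilon/2,\,2]\subset D$, $\tau=1+\sqrt{1-\varepsilon-\varepsilon^2}$ and $u=(1+\varepsilon,\tau)$. Direct computation gives
$$\varphi(y,x)-\varphi(y,u)=2\tau(t-1),\tag{3.6}$$
which is positive on the compact set $F$. We can therefore choose $\alpha\in(0,1)$ and an open neighbourhood $N\subset\{t<1\}$ of $x$ so that $b=(1+\varepsilon,\tau/(1-\alpha))$ satisfies $\varphi(p,b)\le\varphi(p,y)$ for all $p\in F$ and $y\in N$. Take a continuous $\psi:K\to[0,1]$ that vanishes off $N$ and has $\psi(x)=1$, and set
$$Ty=\psi(y)b+(1-\psi(y))P_Fy .$$
This mapping is continuous. Its values lie in the convex set $U\cap\{t>1\}$, which misses $N$, so $F(T)=F$. On that set $\varphi(p,\cdot)=|p-\cdot|^2$ is convex for $p\in F$, so $T$ is generalized nonexpansive. Take $A=0$, $\alpha_n=\alpha$, $\beta_n=0$ and $r_n=1$.

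**The iterates.** Write $C_n=K_n\cap Q_n$ again. We have $u_1=u$, so (3.6) gives $C_1=D$. Hence $x_2=(1,1)$ and
$$Q_2=D\cap\{t\ge1+\varepsilon(s-1)\}.$$
This closed set contains all later iterates, but it does not contain $S_Fx=(2,1+\varepsilon/2)$.

It remains to show that the iteration never stops. Put $\ell(\lambda)=(1+\lambda,1+\varepsilon\lambda)$, so that $\ell(1)\in F$. Suppose that $\ell(1)\in C_{n-1}$ and $x_n=\ell(\lambda)$ with $0\le\lambda<1$, as is the case for $n=2$. Since
$$(\ell(1)-x_n)\cdot(x_n-Jx)=\lambda(1-\lambda)(1+\varepsilon^2)\ge0,$$
the segment $[x_n,\ell(1)]$ lies in $Q_n$.

The vector $u_n-x_n=(1-\alpha)(P_Fx_n-x_n)$ is a positive multiple of $(1,\delta)$ for some $\delta\in[0,\varepsilon]$. Thus $K_n=C_{n-1}\cap H$, where the half-plane $H=\{y:|y-u_n|\le|y-x_n|\}$ has inner normal $(1,\delta)$, excludes $x_n$ and contains $F$ in its interior. Its boundary meets the segment at a point $\ell(\mu)$ with $\lambda<\mu<1$. Both $\ell(\mu)$ and $\ell(1)$ lie in $C_n$.

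Finally, $\ell(\mu)-x=(\mu,1+\varepsilon\mu)$ is a nonnegative combination of $(1,\delta)$ and $(-\varepsilon,1)$. These are inner normals at $\ell(\mu)$ to $H$ and to the half-plane defining $Q_2$, both of which contain $C_n$. Hence $x_{n+1}=P_{C_n}x=\ell(\mu)$, which completes the induction. □

**Remark 3.6.** Using sunny retractions that are nonexpansive in norm does not restore the conclusion. Differentiating $\|p-z\|^2\le\|p-z-\lambda(x-z)\|^2$ at $\lambda=0$ shows that such a retraction onto $C$, if it exists, sends $x$ to a point $z\in C$ with
$$\langle z-x,J(p-z)\rangle\ge0\qquad(p\in C).$$
Adding two such inequalities shows that $z$ is unique.

In Example 3.5, $J$ preserves the sign of each coordinate, and $z=P_Cx$ satisfies this condition for every set concerned. For $C=D$, this holds because $z-x=(0,1)$. For $C=F$ and for $C=C_n$ with $n\ge2$, the vector $z-x$ has nonnegative coordinates, while each $p-z$ either has nonnegative coordinates or lies in $U$, where $J=I$. The iterates and the asserted limit are therefore unchanged.

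## 4. Conclusion

With the retractions characterized by (1.3), the strong convergence of (1.1) follows from inequality (3.2) and the usual Cauchy argument. The sign of the right side of (3.2) keeps the solutions in every set $K_n$, and its convergence to zero makes the limit a solution. No norm convergence in $E^*$ is used, so smoothness can replace uniform smoothness. The conditions on $\{\alpha_n\}$ and $\{\beta_n\}$ reduce to $\limsup_n(1-\alpha_n)(1-\beta_n)>0$.

## References

[1] M. O. Aibinu, *A monotone hybrid algorithm for maximal monotone operators and a family of generalized nonexpansive mappings*, Commun. Nonlinear Anal. **2** (2023), 1–12.

[2] K. Nakajo, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[3] X. Qin, Y. Su, *Strong convergence of monotone hybrid method for fixed point iteration processes*, J. Syst. Sci. Complex. **21** (2008), 474–482.

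[4] Y. Su, D. Wang, M. Shang, *Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings*, Fixed Point Theory Appl. **2008**, Article ID 284613.

[5] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[6] C. Klin-eam, S. Suantai, *Strong convergence of monotone hybrid method for maximal monotone operators and hemirelatively nonexpansive mappings*, Fixed Point Theory Appl. **2009**, Article ID 261932.

[7] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50.

[8] Y. Kimura, W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

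[9] K. Aoyama, Y. Kimura, F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628 (2012).

[10] M. O. Uba, *A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints*, arXiv:2606.00575 (2026).

[11] F. Nielsen, R. Nock, *On the centroids of symmetrized Bregman divergences*, arXiv:0711.3242 (2007).

[12] D. Pfau, *A generalized bias-variance decomposition for Bregman divergences*, note (2013), arXiv:2511.08789.

[13] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

[14] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[15] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

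[16] T. Ibaraki, W. Takahashi, *A new projection and convergence theorems for the projections in Banach spaces*, J. Approx. Theory **149** (2007), 1–14.
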